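# A Refined Model-Free Policy Iteration With Doubly Exponential Convergence for Affine Nonlinear Systems of Local Smoothness $s>2$

Claude

*Autonomous unpublished manuscript*

***Abstract*—Policy iteration on state-action value functions is studied for undiscounted control of discrete-time affine nonlinear systems with positive definite quadratic cost. The available general error bound is geometric. We add an interpolation step to the improvement phase and evaluate two policies exactly per iteration. The dynamics are continuous, and of class $C^s$ only near the equilibrium. The initial admissible policy may be discontinuous. Either its cost is locally quadratically bounded, or the linearization is controllable. The iteration is then always feasible and monotone. On every compact set, the error after $i$ iterations is eventually at most $\exp(-c(2-2/s)^i)$ if $s>2$, and $\exp(-ci^2)$ if the first derivatives are Lipschitz. For $1<s<2$, the known geometric factor $\rho^2$ becomes $\rho^{2/(2-s)}$. For $s>2$, the order $2-2/s$ is the best worst-case order of a single improvement step that uses only the state-action values at the state concerned.**

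***Note to Practitioners*—The action with the best evaluation is not always the best one to adopt, because evaluations inherit the irregularities of the current controller. Fitting a polynomial to the evaluations of nearby actions filters these out. The rule given here needs no model, no derivative bounds and no estimate of the current error. The guarantees count iterations and assume exact evaluation and a global search over actions. Neural network training is not analyzed.**

***Index Terms*—Action dependent heuristic dynamic programming, convergence rate, model-free optimal control, policy iteration.**

## I. INTRODUCTION

Each step of policy iteration evaluates a controller over an infinite horizon, so the number of steps matters. For linear systems with quadratic cost and linear policies, convergence is quadratic [2]. For nonlinear systems the value functions can be nonconvex and discontinuous, and much less is known.

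Zhao, Xia, and Wang [1] studied policy-iteration-based action dependent heuristic dynamic programming (ADHDP) for affine nonlinear systems. Their main theorem asserts, without a rate, that the state-action value functions and the policies converge to the optimal ones. Related convergence theorems appear in [3]–[5], and [4] shows that policy iteration is no slower than value iteration. Granzotto *et al.* [6] showed that a greedy action may fail to exist and gave a feasible modification. For both versions they bounded the error after $i$ iterations by the initial error at the $i$th state of an optimal trajectory. For a locally quadratically bounded initial cost, this gives the asymptotic factor $\rho^2$ per iteration, where $\rho$ is the spectral radius of the optimally controlled linearization.

Faster rates come from the interpretation as Newton's method [7]. They are known for certain discretized discounted problems [8] and, locally, for viscous Hamilton–Jacobi equations [9]. The latter work also gives a conditional Nash–Moser criterion for small viscosity, with smooth data and a small initial residual. These results do not cover undiscounted deterministic systems started from an irregular policy.

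In this paper, the current state-action value function is treated as an inexact observation of the optimal one, so that no regularity of the iterates is needed. The first contribution is a model-free iteration that keeps admissibility and monotonicity and converges doubly exponentially on every compact set when the dynamics are $C^s$, $s>2$, near the equilibrium. Rates are also obtained for all $1<s\le2$ (Theorem 3, under Assumptions 1 and 2). The second contribution is a matching lower bound for one improvement step (Theorem 4). The rates concern the refined iteration. The plain greedy step has worst-case order one even for a linear plant.

Several ingredients are borrowed. Propagation of errors along optimal trajectories is from [6]. Improving on the minimum of several value functions is policy switching, or generalized policy improvement [10], [11]. Smoothing within a Newton-type iteration is the idea of Nash and Moser. Shrinking stencils [12] and the use of higher smoothness against noise [13], [14] come from derivative-free optimization. The adaptation to an unknown error level is in the spirit of Lepski [15].

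Section II states the problem. Section III presents the iteration and its basic properties. Section IV proves the rates. Section V gives two examples on sharpness, and Section VI concludes.

## II. PROBLEM STATEMENT

Consider the system

$$x_{k+1}=F(x_k,u_k):=f(x_k)+g(x_k)u_k \tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $f(0)=0$. The local cost is $\ell(x,u)=x^TMx+u^TRu$, with $M,R$ positive definite. Fix $a>0$ such that $\ell(x,u)\ge a(|x|^2+|u|^2)$. For a policy $\mu:\mathbb R^n\to\mathbb R^m$, define

$$V^\mu(x_0)=\sum_{k\ge0}\ell(x_k,\mu(x_k)),\qquad Q^\mu(x,u)=\ell(x,u)+V^\mu(F(x,u)).$$

Let $V^*$ be the infimum of the cost over all control sequences, and let $Q^*=\ell+V^*\circ F$. The *loss* of an action is

$$L(x,u)=Q^*(x,u)-V^*(x)\ge0 .$$

An action is optimal if its loss is zero.

*Definition 1 (Admissible Control Policy):* A policy $\mu$ is admissible if $\mu(0)=0$ and $V^\mu$ is finite everywhere. Its trajectories then tend to the origin.

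For $s>1$, put

$$d=\lceil s\rceil,\qquad q=2-2/s .$$

A map is of class $C^s$ if its derivatives of order $d-1$ exist and are Hölder continuous with exponent $s-d+1$. In particular, $s=2$ requires only Lipschitz first derivatives.

*Assumption 1:* The maps $f,g$ are continuous, and of class $C^s$ near the origin for some $s>1$.

*Assumption 2:* An admissible policy $\mu_0$ is given. Either $V^{\mu_0}(x)=O(|x|^2)$ as $x\to0$, or the pair $(A,B)=(Df(0),g(0))$ is controllable.

Both assumptions hold throughout Sections III and IV. The letters $c,C$ denote positive constants that may change from line to line and do not depend on the iteration index.

*Remark 1:* In [1], admissible policies are also continuous, and $Q^\mu$ is asserted to be convex in $u$. Neither can be kept. Take $f(x)=2x(2-x)$, $g=1$ and $\ell=x^2+5u^2$. The policy $\mu=-f$ is continuous and admissible, and $Q^\mu(1,u)=21,27,5$ at $u=-2,-1,0$, so convexity fails. The uncontrolled trajectory $1,2,0$ gives $V^*(1)\le5$. A continuous admissible closed-loop map has no positive fixed point and cannot increase every positive state, so it maps $1$ below $1$. This forces $\mu(1)<-1$ and $V^\mu(1)>6$. Hence the costs of continuous admissible policies cannot converge to $V^*$.

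## III. REFINED POLICY-ITERATION-BASED ADHDP

The iteration carries a main policy $\mu_i$ and a trial policy $\nu_i$, both zero at the origin. Set

$$\nu_0=\mu_0,\qquad \tau_i=2^{-2^i},\qquad \theta_i=1/(i+3).$$

- **Policy evaluation:**

$$Q_i=\min\{Q^{\mu_i},Q^{\nu_i}\}. \tag{2}$$

- **Policy improvement:** For $x\ne0$, choose any $\mu_{i+1}(x)$ such that

$$Q_i(x,\mu_{i+1}(x))\le\min\Big\{Q_i(x,\mu_i(x)),\ Q_i(x,\nu_i(x)),\ \inf_uQ_i(x,u)+\tau_i|x|^2\Big\}. \tag{3}$$

- **Policy refinement:** For $0<|x|<1$, obtain $\hat u$ from Algorithm 1 with $\hat Q=Q_i(x,\cdot)$, $u^{(0)}=\mu_{i+1}(x)$, $r=|x|$, $\theta=\theta_i$ and $J=2^i$. Set $\nu_{i+1}(x)=\hat u$ if

$$Q_i(x,\hat u)\le Q_i(x,\mu_{i+1}(x))+\tfrac12\ell(x,\hat u). \tag{4}$$

In all other cases, set $\nu_{i+1}(x)=\mu_{i+1}(x)$.

---

**Algorithm 1: Refinement of an Action**

**Input:** $\hat Q:\mathbb R^m\to\mathbb R$, $u^{(0)}\in\mathbb R^m$, $r\in(0,1)$, $\theta\in(0,1/3]$, and an integer $J\ge0$.

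1. Put $\lambda=\ln(1/r)$ and $h_j=2^{-j}\theta r$.
2. Put $\Delta_0=h_0$, and $\Delta_j=\min\{h_j,\lambda rh_j^{s-1}\}$ for $j\ge1$.
3. **For** $j=0,\dots,J$:
   - Interpolate $\hat Q$ on the uniform grid of $(d+1)^m$ points spanning the cube $|u-u^{(j)}|_\infty\le h_j$, by a polynomial $p_j$ of degree at most $d$ in each coordinate.
   - Let $u^{(j+1)}$ minimize $p_j$ over $|u-u^{(j)}|_\infty\le\Delta_j$.
4. **Return** $\hat u=u^{(J+1)}$.

---

The improvement and refinement use neither $f$ nor $g$. Write $V_i=\min\{V^{\mu_i},V^{\nu_i}\}$, so that $Q_i=\ell+V_i\circ F$.

### A. Properties

*Lemma 1:* The pair $(A,B)$ is stabilizable. Let $u=Kx$ be the optimal feedback for $(A,B,M,R)$, and let $\rho<1$ be the spectral radius of $A+BK$. Then:

1. an optimal control sequence for (1) exists from every state, and $V^*$ is lower semicontinuous;
2. $V^*(x)\le C|x|^2$ on every bounded set;
3. for every bounded set $X$ and every $\bar\rho\in(\rho,1)$, optimal trajectories starting in $X$ satisfy $|x_k|\le C\bar\rho^{\,k}|x_0|$.

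*Proof:* Stabilizability needs proof only when $V^{\mu_0}(x)=O(|x|^2)$. Fix $x$, and divide the states and actions of the $\mu_0$-trajectory from $\delta x$ by $\delta$. Their costs stay bounded as $\delta\to0$, so a subsequence converges term by term. The limit is a trajectory of $(A,B)$ from $x$, and it has finite cost by Fatou's lemma. Thus $(A,B)$ is stabilizable.

The same diagonal argument, applied to nearly optimal trajectories whose initial states converge, proves 1).

The feedback $Kx$ stabilizes (1) locally and exponentially, so 2) holds on an open ball around the origin. Every state is steered into this ball by finitely many actions of $\mu_0$. By continuity, the same actions work for nearby states. Hence $V^*$ is locally bounded, and 2) follows.

Optimal trajectories from $X$ stay bounded, since $a|x_k|^2\le V^*(x_0)$. By 2), there is $\gamma_0\in(0,1)$ with

$$V^*(x_{k+1})=V^*(x_k)-\ell(x_k,u_k)\le\gamma_0V^*(x_k). \tag{5}$$

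They therefore satisfy $|x_k|\le C\gamma_0^{k/2}|x_0|$. Let $P$ be the Riccati matrix, $S=R+B^TPB$, and $|x|_P^2=x^TPx$. Then

$$\ell(x,u)+|F(x,u)|_P^2-|x|_P^2=|u-Kx|_S^2+o(|x|^2+|u|^2).$$

Summing shows that a trajectory of cost $O(|x_0|^2)$ has cost

$$|x_0|_P^2+\sum_k|u_k-Kx_k|_S^2+o(|x_0|^2).$$

Comparison with the feedback $Kx$ shows that optimal actions equal $Kx+o(|x|)$. Thus $x_{k+1}=(A+BK)x_k+o(|x_k|)$ along optimal trajectories. A norm in which $A+BK$ has norm below $\bar\rho$ gives 3). ∎

*Theorem 1:* The iteration is feasible at every step, and all $\mu_i,\nu_i$ are admissible. Moreover,

$$V^*(x)\le V_{i+1}(x)\le V^{\mu_{i+1}}(x)\le Q_i(x,\mu_{i+1}(x))\le V_i(x) \tag{6}$$

and $V^{\nu_{i+1}}\le2V_i$.

*Proof:* Suppose that $\mu_i,\nu_i$ are admissible. Since $\tau_i|x|^2>0$ for $x\neq0$, an action satisfying (3) exists. Algorithm 1 only minimizes polynomials over compact sets.

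One of $Q_i(x,\mu_i(x))$ and $Q_i(x,\nu_i(x))$ is at most $V_i(x)$. This gives the last inequality of (6), which says that $V_i$ decreases by at least $\ell$ at each step of $\mu_{i+1}$. Summation yields $V^{\mu_{i+1}}\le V_i$. Applying this at the next state gives the third inequality, and the first two are immediate.

By (4), $V_i$ decreases by at least $\ell/2$ at each step of $\nu_{i+1}$. Hence $V^{\nu_{i+1}}\le2V_i$, and induction completes the proof. ∎

For $b>0$, define

$$\Omega_b=\{x:V^*(x)\le ab^2\},\qquad E_i(b)=\sup_{x\in\Omega_b\setminus\{0\}}\frac{V_i(x)-V^*(x)}{V^*(x)} .$$

The set $\Omega_b$ is a neighborhood of the origin contained in $\{|x|\le b\}$. The relative error $E_i(b)$ is nonincreasing in $i$ and nondecreasing in $b$.

*Lemma 2:* There are $b_0>0$ and $\gamma\in(0,1)$ such that $E_i(b_0)\le\gamma^i$ for all large $i$. For every bounded $X$ and every $\bar\rho\in(\rho,1)$, there is $C_X$ such that

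$$\sup_X(V_i-V^*)\le C_X\big(\bar\rho^{\,2N}E_{i-N}(b)+\tau_{i-N}\big) \tag{7}$$

whenever $0\le N\le i$ and $b\ge C_X\bar\rho^{\,N}$.

*Proof:* By (3) and (6), every action $u$ satisfies

$$V_{i+1}(x)\le\ell(x,u)+V_i(F(x,u))+\tau_i|x|^2. \tag{8}$$

If $(A,B)$ is controllable, the implicit function theorem gives $n$ actions of size $O(|x|)$ that steer a small state $x$ exactly to zero. Applying (8) $n$ times and using $V_0(0)=0$ gives $V_n(x)=O(|x|^2)$. In the other case of Assumption 2, this bound follows from $V_n\le V_0$. Hence $E_n(b_0)<\infty$ for some $b_0>0$.

Along an optimal trajectory, (8) gives

$$(V_{i+1}-V^*)(x_k)\le(V_i-V^*)(x_{k+1})+\tau_i|x_k|^2. \tag{9}$$

With (5), this implies $E_{i+1}(b_0)\le\gamma_0E_i(b_0)+\tau_i/a$. The first claim follows for any $\gamma\in(\gamma_0,1)$. Applying (9) $N$ times gives

$$(V_i-V^*)(x_0)\le(V_{i-N}-V^*)(x_N)+\tau_{i-N}V^*(x_0)/a.$$

By Lemma 1, $V^*(x_N)\le C\bar\rho^{\,2N}$ for $x_0\in X$, which proves (7). ∎

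## IV. CONVERGENCE RATE

### A. Smooth Model of the Loss

For $s<2$, the optimal control problem need not be convex even near the origin. The following quantity accounts for this:

$$\sigma=\sigma(r)=\begin{cases}r^{2/(2-s)},&1<s<2,\\0,&s\ge2.\end{cases}$$

For fixed $\varepsilon,C'>0$ and all small $r$,

$$rt^s\le\varepsilon t^2+C_\varepsilon\sigma\qquad(0\le t\le C'r). \tag{10}$$

This is Young's inequality for $s<2$, and it is immediate for $s\ge2$.

*Lemma 3:* There are $r_0,c,C>0$ with the following property. Let $0<r=|x|\le r_0$, and let $u^*$ be optimal at $x$. There is a smooth function $\varphi$ on $\{|w|_\infty\le r\}$, with derivatives up to order $d+1$ bounded by $C$, such that $\varphi(0)=0$, $\nabla\varphi(0)=0$, $D^2\varphi\succeq cI$, and

$$|L(x,u^*+w)-\varphi(w)|\le C(r|w|^s+\sigma), \tag{11}$$

$$L(x,u^*+w)\le C(|w|^2+\sigma). \tag{12}$$

Moreover, every $w\in\mathbb R^m$ with $L(x,u^*+w)\le r^2$ satisfies

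$$|w|^2\le C\big(L(x,u^*+w)+\sigma\big). \tag{13}$$

*Proof:* We first parametrize trajectories. Write $u_k=Kx_k+v_k$, and let $\|\cdot\|$ be the norm of square-summable sequences. Consider the equations

$$x_0-x=0,\qquad x_{k+1}-F(x_k,Kx_k+v_k)=0\quad(k\ge0).$$

Their left sides define a $C^s$ map of $((x_k),x,v)$ near zero. Indeed, $F(0,0)=0$, the derivatives act term by term, and $\|\cdot\|$ dominates the supremum norm. The derivative with respect to $(x_k)$ at zero is invertible because $\rho<1$. By the implicit function theorem,

$$\Phi_x(v)=(M^{1/2}x_k,\ R^{1/2}u_k)_{k\ge0}$$

is $C^s$ on a fixed ball of sequences $v$, with bounds uniform in small $x$.

The cost of the trajectory is $\|\Phi_x(v)\|^2$, and $\|\Phi_x(v)\|\le C(r+\|v\|)$. The sequence $v$ is a fixed bounded linear function of $\Phi_x(v)$, so $\|D\Phi_x(v)z\|\ge c\|z\|$. Every trajectory from $x$ of cost $O(r^2)$ has $\|v\|=O(r)$ and is thus covered by the parametrization. In particular, an optimal trajectory beginning with $u^*$ corresponds to an interior minimizer $v^*$ of $\|\Phi_x\|^2$.

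Next, let $\Psi(z)$ be the Taylor polynomial of degree $d-1$ of $z\mapsto\Phi_x(v^*+z)$. Put $G(z)=\|\Psi(z)\|^2-V^*(x)$. For $\|z\|=O(r)$, both $\Psi(z)$ and $\Phi_x(v^*+z)$ have norm $O(r)$, and they differ by $O(\|z\|^s)$. Therefore

$$\big|\,\|\Phi_x(v^*+z)\|^2-V^*(x)-G(z)\big|\le Cr\|z\|^s. \tag{14}$$

The polynomial $G$ has uniformly bounded coefficients, with $G(0)=0$, $DG(0)=0$, and

$$D^2G(0)[z,z]=2\|D\Phi_x(v^*)z\|^2+O(r)\|z\|^2.$$

For small $r_0$, it follows that $D^2G\succeq cI$ on a ball whose radius is independent of $x$.

Split $z=(w,y)$ into its first term and the remaining terms. By the implicit function theorem, $D_yG(w,y)=0$ has a smooth solution $y(w)$ on a fixed ball, with $y(0)=0$ and uniformly bounded derivatives of each order. Set $\varphi(w)=G(w,y(w))$. Then $D^2\varphi[e,e]$ is the quadratic form $D^2G$ evaluated at $(e,Dy\,e)$, so $\varphi$ has the stated smoothness and convexity.

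Finally, suppose that $|w|_\infty\le r$ or $L(x,u^*+w)\le r^2$. In both cases $|w|=O(r)$ and $Q^*(x,u^*+w)=O(r^2)$. In the first case, the latter bound follows by taking $z=(w,0)$. Hence, for a sufficiently large fixed $C'$,

$$L(x,u^*+w)=\inf_{\|y\|\le C'r}\|\Phi_x(v^*+(w,y))\|^2-V^*(x).$$

Taking $y=y(w)$ in (14) gives $L\le\varphi(w)+Cr|w|^s$. For any $y$ in the infimum, put $t=\|y-y(w)\|$. Strong convexity and (14) bound the expression being minimized from below by

$$\varphi(w)+ct^2-Cr(|w|^s+t^s).$$

By (10), this is at least $\varphi(w)-C(r|w|^s+\sigma)$. So (11) holds in both cases. Together with (10) and $c|w|^2\le\varphi(w)\le C|w|^2$, it gives (12) and (13). ∎

### B. Accuracy of the Refinement

The next lemma assumes no regularity of $\hat Q$. Coarse stencils locate the optimal action. Once the stencils are too fine to be reliable, the radii $\Delta_j$ prevent them from undoing this progress.

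*Lemma 4:* Let $r_0$ be sufficiently small, and let $x,r,u^*$ be as in Lemma 3. Suppose that $|u^{(0)}-u^*|_\infty\le\theta r$ and

$$|\hat Q(u)-Q^*(x,u)|\le\eta r^2\quad\text{for }|u-u^*|_\infty\le2\theta r,$$

where $2^{-J}\le\eta\le1$ and $\lambda(r\eta)^q\le\eta$. Then the output of Algorithm 1 satisfies $|\hat u-u^*|_\infty\le3\theta r$ and

$$L(x,\hat u)\le Cr^2\big(\eta^2/\theta^2+\lambda^2(r\eta)^q\big), \tag{15}$$

with $C$ independent of $x,\hat Q,\eta,\theta$ and $J$.

*Proof:* The first claim follows from $\sum_j\Delta_j\le2\theta r$. We may assume $\lambda\ge1$. For $s<2$, the hypothesis gives $\eta\ge r^{q/(1-q)}$, while $\sigma=r^{2+q/(1-q)}$. Thus, for every $s>1$,

$$\sigma\le r^2(r\eta)^q\le\eta r^2. \tag{16}$$

Consider a stage $j$ with $|u^{(j)}-u^*|_\infty\le\Delta_j$. Its nodes lie within $2h_j$ of $u^*$ in the maximum norm. By (11) and (16), the data at these nodes differ from $V^*(x)+\varphi(u-u^*)$ by $O(\eta r^2+rh_j^s)$.

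Interpolation reproduces the Taylor polynomial of $\varphi$ of degree $d$. The Taylor remainder is $O(h_j^{d+1})$, its gradient is $O(h_j^d)$, and $h_j^{d+1}\le rh_j^s$. Rescaling the grid to a fixed cube therefore gives, throughout the interpolation cube,

$$|\nabla p_j(u)-\nabla\varphi(u-u^*)|\le C(\eta r^2/h_j+rh_j^{s-1}).$$

Put $w=u^{(j+1)}-u^*$. Since $u^*$ lies in the convex set over which $p_j$ is minimized, $\nabla p_j(u^{(j+1)})^Tw\le0$. On the other hand, $\nabla\varphi(w)^Tw\ge c|w|^2$. Hence

$$|u^{(j+1)}-u^*|_\infty\le C_1(\eta r^2/h_j+rh_j^{s-1}). \tag{17}$$

Let $h_*=(r\eta)^{1/s}$, so that $\eta r^2=rh_*^s$. Let $j_*$ be the largest $j$ with $h_j\ge h_*$, or zero if there is none. Since $h_{J+1}<r\eta\le h_*$, we have $j_*\le J$.

For $1\le j\le j_*$, we have $\lambda rh_j^{s-2}\le1$, and thus $\Delta_j=\lambda rh_j^{s-1}$. For $s\ge2$, this follows from $\lambda r\le1$. For $s<2$, it follows from $\lambda rh_*^{s-2}=\lambda(r\eta)^q/\eta\le1$.

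Take $r_0$ so small that $\lambda\ge2^sC_1$. For $j<j_*$, the right side of (17) is at most

$$2C_1rh_j^{s-1}=2^sC_1rh_{j+1}^{s-1}\le\Delta_{j+1}.$$

By induction, (17) holds at $j=j_*$. Either $h_*\le h_{j_*}<2h_*$, or $h_{j_*}=\theta r<h_*$. In both cases,

$$|u^{(j_*+1)}-u^*|_\infty\le C(\eta r/\theta+rh_*^{s-1}).$$

All later stages have $h_j<h_*$. Together they move the action by at most $\sum_{j>j_*}\lambda rh_j^{s-1}\le C\lambda rh_*^{s-1}$. Since $h_*^{2s-2}=(r\eta)^q$, the bound (15) follows from (12) and (16). ∎

*Theorem 2:* There are $b_1,c,C>0$ and $i_0$ with the following property. Let $0<b\le b_1$, $\beta=\ln(1/b)$ and $i\ge i_0$. If

$$\max\{E_i(b),\tau_i\}\le\eta\le c\,\theta_i^2,\qquad \beta(b\eta)^q\le\eta, \tag{18}$$

then

$$E_{i+1}(b)\le C\big(\eta^2/\theta_i^2+\beta^2(b\eta)^q\big). \tag{19}$$

*Proof:* Choose $b_1\le r_0$ such that $r^q\ln(1/r)$ and $r^q\ln^2(1/r)$ increase on $(0,b_1]$. Choose $C_2\ge1$ with $V^*(x)\le C_2|x|^2$ for $|x|\le b_1$, and put $\eta'=C_2\eta$. For small $c$, we have $\eta'\le\min\{1/2,a/4\}$.

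Fix $x\in\Omega_b\setminus\{0\}$, put $r=|x|$, and let $u^*$ be optimal at $x$. Then $\lambda(r\eta')^q\le\eta'$. For $q\ge1$ this is automatic, and for $q<1$ it follows from (18). In particular, $\sigma\le\eta'r^2$, as in (16).

Let $|u-u^*|_\infty\le3\theta_ir$. If $i_0$ is large, (12) gives

$$L(x,u)\le C(\theta_i^2+\eta')r^2\le ar^2/4. \tag{20}$$

Hence $V^*(F(x,u))=V^*(x)+L(x,u)-\ell(x,u)\le V^*(x)$. So $F(x,u)\in\Omega_b$, and

$$0\le Q_i(x,u)-Q^*(x,u)\le\eta'r^2. \tag{21}$$

By (3) and (21),

$$L(x,\mu_{i+1}(x))\le Q_i(x,u^*)+\tau_ir^2-V^*(x)\le2\eta'r^2.$$

For small $c$, (13) now gives $|\mu_{i+1}(x)-u^*|_\infty\le\theta_ir$. Since $2^{-J}=\tau_i\le\eta'$, Lemma 4 applies with $\eta'$. It gives $L(x,\hat u)\le\delta r^2$, where $\delta$ has the form of the right side of (19). It also shows that (20) and (21) hold at $\hat u$. Therefore $Q_i(x,\hat u)\le V^*(x)+ar^2/2$, and the test (4) is passed.

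Thus $\nu_{i+1}$ leaves $\Omega_b$ invariant, and its actions there satisfy $L\le\omega\ell$ with $\omega=\min\{\delta/a,1/4\}$. Along its trajectories in $\Omega_b$,

$$V^*(x_k)-V^*(x_{k+1})\ge(1-\omega)\ell(x_k,u_k).$$

Summation gives $V_{i+1}\le V^{\nu_{i+1}}\le(1+2\omega)V^*$ on $\Omega_b$, which is (19). ∎

### C. Main Result

*Theorem 3:* Let Assumptions 1 and 2 hold, and let $Q_i$ be generated by (2)–(4). For a compact set $Z\subset\mathbb R^n\times\mathbb R^m$, put $\varepsilon_i=\sup_Z(Q_i-Q^*)$.

1. If $s>2$, then $\varepsilon_i\le\exp\big(-c(2-2/s)^i\big)$ for some $c>0$ and all large $i$.
2. If $s=2$, then $\varepsilon_i\le\exp(-ci^2)$ for some $c>0$ and all large $i$.
3. If $1<s<2$, then $\limsup_{i\to\infty}\varepsilon_i^{1/i}\le\rho^{2/(2-s)}$.

The same conclusions hold on compact sets for $Q^{\mu_i}-Q^*$, $V_i-V^*$ and $V^{\mu_i}-V^*$.

*Proof:* Since $Q_i-Q^*=(V_i-V^*)\circ F$ and (6) holds, it suffices to bound $V_i-V^*$ on a compact set $X$. Fix $\bar\rho\in(\rho,1)$.

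*Case $s>2$.* Here $1<q<2$. With $C$ from (19), fix $b\le\min\{b_0,b_1\}$ such that $C\beta^2b^q\le1/2$ and $\beta b^q\le1$. For a large integer $I\ge1/(q-1)$, set

$$\eta_I=\gamma^I,\qquad\eta_{i+1}=\eta_i^q\quad(i\ge I).$$

Bernoulli's inequality gives $\eta_i\le\gamma^i$. Also $\eta_i\ge\tau_i$, because this holds at $i=I$ and $\tau_{i+1}=\tau_i^2$. If $I$ is large enough, then for all $i\ge I$,

$$\eta_i\le c\,\theta_i^2,\qquad C\eta_i^{2-q}/\theta_i^2\le1/2 .$$

Lemma 2 gives $E_I(b)\le\eta_I$. By Theorem 2 and induction, $E_i(b)\le\eta_i$ for all $i\ge I$. Applying (7) with a fixed $N$ such that $C_X\bar\rho^{\,N}\le b$ proves 1).

*Case $s\le2$.* Now $b$ is chosen according to the target iteration $t$. Fix $\delta\in(0,1/4)$ and put

$$I=\lceil\delta t\rceil,\qquad N=t-2I,\qquad b=C_X\bar\rho^{\,N}.$$

For large $t$, we have $ct\le\beta\le Ct$ and $E_I(b)\le\gamma^I$. Suppose that $I\le i<2I$ and

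$$E_i(b)\le\eta,\qquad e^{-t^3}\le\eta\le\gamma^I,\qquad\eta^{1-q}\ge b^{(1-\delta)q}. \tag{22}$$

Then $(b\eta)^q\le b^{\delta q}\eta$, and (18) holds for large $t$. Theorem 2 gives

$$E_{i+1}(b)\le C\big((t+3)^2\gamma^I+\beta^2b^{\delta q}\big)\eta\le e^{-c_1t}\eta, \tag{23}$$

where $c_1>0$ is independent of $t$, $i$ and $\eta$.

If $s=2$, then $q=1$ and the last condition in (22) is automatic. Applying (23) $I$ times gives $E_{2I}(b)\le e^{-c_1tI}$. Now (7) with $i=t$ proves 2).

If $s<2$, put $\eta_*=b^{(1-\delta)q/(1-q)}$, so that $\eta_*\ge e^{-Ct}$. By (23), $E_{I+l}(b)\le\gamma^Ie^{-c_1tl}$ up to and including the first $l$ at which this bound is below $\eta_*$. That $l$ is bounded independently of $t$. Hence $E_{2I}(b)\le\eta_*$ for large $t$, and (7) gives

$$\limsup_{t\to\infty}\Big(\sup_X(V_t-V^*)\Big)^{1/t}\le\bar\rho^{\,(1-2\delta)\left(2+(1-\delta)q/(1-q)\right)}.$$

Let $\delta\to0$ and $\bar\rho\to\rho$. Since $2+q/(1-q)=2/(2-s)$, this proves 3). ∎

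For $s>2$, accuracy $\varepsilon$ is thus reached in $O(\log\log(1/\varepsilon))$ iterations, compared with $O(\log(1/\varepsilon))$ from a geometric bound. No smoothness of $V^*$, and no uniqueness of optimal actions, is assumed. The exponent $s$ need not be known either.

*Corollary 1:* Let $\mathcal S_0\subset\mathcal S_1\subset\cdots$ be finite sets whose union is $\mathbb Q\cap(1,\infty)$. At iteration $i$, form one trial policy for each exponent in $\mathcal S_i$, and include all current trial policies in the minima (2) and (3). Then Theorem 3 holds for every rational $s$ for which Assumption 1 holds. If $f,g$ are $C^\infty$ near the origin, then for every $\chi\in(1,2)$ we have $\varepsilon_i\le\exp(-\chi^i)$ for all large $i$.

*Proof:* The proofs of Theorem 1 and Lemma 2 are unchanged. Theorem 2 applies as soon as $s\in\mathcal S_i$, and Theorem 3 uses it only for large $i$. For the last claim, choose $s$ with $2-2/s>\chi$. ∎

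We now turn to convergence of the policies.

*Corollary 2:* The main policies have the following properties.

1. For every $x$, the distance from $\mu_i(x)$ to the set of optimal actions tends to zero.
2. If $s\ge2$, the optimal action $\mu^*(x)$ is unique on a neighborhood of the origin. There, $|\mu_{i+1}-\mu^*|^2\le C(V_i-V^*)$ for large $i$.
3. Let $g$ be constant, and let $f$ be $C^1$ with invertible Jacobian near a compact set $X$. Then the optimal action is unique almost everywhere in $X$, and

$$\int_X|\mu_{i+1}-\mu^*|\,dx\le C\Big(\sup_X(V_i-V^*)\Big)^{1/2}. \tag{24}$$

If $\mu_{i+1}$ is not measurable, (24) refers to the upper integral.

*Proof:* By (6), $L(x,\mu_{i+1}(x))\le V_i(x)-V^*(x)$. Since $L(x,\cdot)$ is coercive and lower semicontinuous, 1) follows. Part 2) follows from Lemma 2 and (13) with $\sigma=0$.

For 3), put $W(y)=\min_u\{|u|_R^2+V^*(y+Bu)\}$. This function is locally bounded and lower semicontinuous. If $u$ attains the minimum to within $\varepsilon>0$, then using $u-z$ at $y+Bz$ gives

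$$W(y+Bz)\le W(y)+\varepsilon-2u^TRz+|z|_R^2 .$$

Add the same inequality for another such action $u'$, with $-z$ in place of $z$. Take $z=\sqrt\varepsilon R^{-1}e_l$, where $e_l$ is a coordinate vector. Since $u$ and $u'$ can be exchanged,

$$|u_l-u'_l|\le H_l(y):=\frac{2W(y)-W(y+Bz)-W(y-Bz)+2\varepsilon+2|z|_R^2}{2\sqrt\varepsilon}.$$

In particular, $H_l\ge0$ everywhere. Multiply by a nonnegative smooth compactly supported function equal to one on $f(X)$, integrate, and move the second difference onto that function. This gives $\int_{f(X)}H_l\le C\sqrt\varepsilon$. Finitely many open sets on which $f$ is a bi-Lipschitz diffeomorphism cover $X$, so also $\int_XH_l\circ f\le C\sqrt\varepsilon$.

The actions with $L(x,u)\le\varepsilon$ are exactly those considered above at $y=f(x)$. The diameter of this set therefore has upper integral at most $C\sqrt\varepsilon$ over $X$. Letting $\varepsilon\downarrow0$ proves uniqueness almost everywhere. Letting $\varepsilon\downarrow\sup_X(V_i-V^*)$ proves (24). ∎

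## V. EXAMPLES

Both examples are scalar, with $g=1$ and $\ell=x^2+u^2$. Put $P=(1+\sqrt5)/2$ and $\kappa=1/P^2$. For the linear plant $f(x)=x$, the optimal cost is $Px^2$ and the optimal next state is $\kappa x$.

### A. Optimality of the One-Step Order

Call an improvement rule *statewise* if it selects at most $N$ actions at $x$, for a fixed $N$, using only $x$, the current actions at $x$, and the function $Q(x,\cdot)$. The rule (3)–(4) is statewise with $N=2$.

*Theorem 4:* For every $s>1$ and $N\ge1$, there are $c_0,c>0$ with the following property. Let $0<r\le1$ and $\eta>0$ satisfy

$$\eta^2\le c_0(r\eta)^q,\qquad(r\eta)^q\le c_0\eta. \tag{25}$$

For every statewise rule, there are a smooth $f$, equal to the identity near zero and with $\|f-\mathrm{id}\|_{C^s}\le1$, and a continuous admissible policy $\mu$ with $V^\mu\le(1+2\eta)V^*$, such that every action $u$ selected from $Q^\mu$ at $x=r$ has

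$$L(r,u)\ge c\,r^2(r\eta)^q.$$

*Proof:* Put $h=(r\eta)^{1/s}$ and $y_0=\kappa r$. The conditions (25) read $(h/r)^2\le c_0$ and $rh^{s-2}\le c_0$, and they imply $\eta\le c_0^2$. We take $c_0$ small, so that in particular $h\le y_0/10$.

Fix a smooth $\psi$ supported in $[-1,1]$, with $|\psi(t)|\le|t|$, and with $\psi(t)=t$ for $|t|\le1/2$. For $0\le\alpha\le\alpha_0$, let $f_\alpha(x)$ have the sign of $x$ and satisfy

$$f_\alpha(x)^2=x^2+\alpha rh^s\psi\big((x-y_0)/h\big).$$

With $t=(x-y_0)/h\in[-1,1]$ and $\zeta=\kappa+ht/r$,

$$f_\alpha(x)-x=\frac{\alpha h^s\psi(t)}{\zeta+\sqrt{\zeta^2+\alpha\eta\psi(t)}} .$$

Hence $\|f_\alpha-\mathrm{id}\|_{C^s}\le C\alpha\le1$ for a small fixed $\alpha_0\le1$.

We next construct policies that the rule cannot distinguish. For $p>0$, completing the square gives

$$\ell(x,u)+p(f_\alpha+u)^2-px^2=(1+p)\Big(u+\frac{pf_\alpha}{1+p}\Big)^2-\Gamma_p(x), \tag{26}$$

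where

$$\Gamma_p(x)=(p-1)x^2-\frac{pf_\alpha(x)^2}{1+p}=\Big(\frac{p^2-p-1}{1+p}+O(\alpha\eta)\Big)x^2.$$

For small $\alpha_0$, we have $\Gamma_{P-\eta}\le0\le\Gamma_{P+\eta}$. Summing (26) with $p=P-\eta$ gives $V^*(x)\ge(P-\eta)x^2$. With $p=P+\eta$, the continuous policy

$$\mu_\alpha(x)=-\frac{pf_\alpha(x)}{1+p}+\operatorname{sgn}(x)\sqrt{\frac{\Gamma_p(x)}{1+p}} \tag{27}$$

makes (26) vanish. It is therefore admissible, with $V^{\mu_\alpha}(x)=(P+\eta)x^2\le(1+2\eta)V^*(x)$. Since $f_\alpha(r)=r$, neither $\mu_\alpha(r)$ nor $Q^{\mu_\alpha}(r,\cdot)$ depends on $\alpha$. The rule thus selects the same actions for every $\alpha$.

It remains to compute their losses. If $|z|\le y_0/2$, a trajectory from $z$ of cost at most $Pz^2$ stays in $|x|\le\sqrt P\,y_0/2$, where the plant is linear. Hence $V^*(z)=Pz^2$ for these $z$.

Let $|y-y_0|\le y_0/10$. As a function of the next state $z$, the cost from $y$ is

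$$y^2+f_\alpha(y)^2/P+P^2\big(z-\kappa f_\alpha(y)\big)^2+\big(V^*(z)-Pz^2\big).$$

Here $0<\kappa f_\alpha(y)<0.45\,y_0$. For $|z|>y_0/2$, the third term is at least $z^2/100$ and the fourth is at least $-\eta z^2$. So the minimum is attained at $z=\kappa f_\alpha(y)$, and $V^*(y)=y^2+f_\alpha(y)^2/P$.

With $w=r+u-y_0$, we obtain

$$Q^*(r,u)=Pr^2+P^2w^2+\alpha P^{-1}rh^s\psi(w/h)\qquad(|w|\le y_0/10).$$

For larger $|w|$, we have $Q^*(r,u)\ge Pr^2+P^2w^2-\eta(y_0+w)^2$. For small $c_0$, these two formulas give $Q^*(r,u)\ge Pr^2+w^2$ whenever $|w|>h/2$. The optimum is therefore at $w_\alpha=-\alpha rh^{s-1}/(2P^3)$, and

$$L(r,u)=P^2(w-w_\alpha)^2\ \text{ if }|w|\le h/2,\qquad L(r,u)\ge h^2/4\ \text{ otherwise}.$$

Take $\alpha\in\{0,\alpha_0/N,\dots,\alpha_0\}$. One of these $N+1$ equally spaced points $w_\alpha$ is at least half a spacing away from the values of $w$ of all selected actions. For this $\alpha$, since $h\ge rh^{s-1}$, all the losses are at least $c\,r^2h^{2s-2}=c\,r^2(r\eta)^q$. ∎

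A policy's error at $x$ is at least the loss of its first action. Hence, in the range (25), the second term of (19) is optimal for statewise rules up to the factor $\beta^2$. For $s>2$ and fixed $r$, (25) holds for all small $\eta$, so no statewise rule has worst-case one-step order above $2-2/s$. The plant depends on $\eta$, so Theorem 4 is not a lower bound for the whole sequence of iterates on one fixed plant.

### B. The Greedy Step Alone

Take $f(x)=x$. The policy (27) with $\alpha=0$ is linear, has cost $(P+\eta)x^2$, and has loss at least $c\eta x^2$ for small $\eta$. Put $y=\kappa+c'\sqrt\eta$, and let $\mu$ be obtained from this policy by using the optimal action on the orbit $\{\kappa^ky:k\ge0\}$.

Then $V^\mu(z)-Pz^2$ is at most $\eta z^2$, vanishes on the orbit, and is at least $c\eta z^2$ off it. For the action leading from $1$ to $z$,

$$Q^\mu(1,z-1)=P+P^2(z-\kappa)^2+\big(V^\mu(z)-Pz^2\big).$$

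For a small fixed $c'>0$ and all small $\eta$, the unique minimizer is $z=y$. Its loss is $P^2c'^2\eta$. Thus the greedy step has worst-case order one over admissible policies, even for a linear plant.

## VI. CONCLUSION

Under Assumptions 1 and 2, an interpolation step added to policy-iteration-based ADHDP gives a feasible, monotone iteration of admissible policies. Its convergence on compact sets is doubly exponential for $s>2$, at least as fast as $\exp(-ci^2)$ for $s=2$, and geometric with factor at most $\rho^{2/(2-s)}$ for $1<s<2$. For $s>2$, its one-step order is optimal among statewise rules. Whether comparable rates can be obtained when the critic is trained on finite data is left open.

## REFERENCES

[1] D. Zhao, Z. Xia, and D. Wang, "Model-free optimal control for affine nonlinear systems with convergence analysis," *IEEE Trans. Autom. Sci. Eng.*, vol. 12, no. 4, 2015.

[2] G. Hewer, "An iterative technique for the computation of the steady state gains for the discrete optimal regulator," *IEEE Trans. Autom. Control*, vol. 16, no. 4, 1971.

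[3] D. Liu and Q. Wei, "Policy iteration adaptive dynamic programming algorithm for discrete-time nonlinear systems," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 25, no. 3, 2014.

[4] A. Heydari, "Convergence analysis of policy iteration," arXiv:1505.05216, 2015.

[5] D. P. Bertsekas, "Value and policy iteration in optimal control and adaptive dynamic programming," arXiv:1507.01026, 2015.

[6] M. Granzotto, O. Lindamulage De Silva, R. Postoyan, D. Nešić, and Z.-P. Jiang, "Policy iteration: For want of recursive feasibility, all is not lost," arXiv:2210.14459, 2022.

[7] M. L. Puterman and S. L. Brumelle, "On the convergence of policy iteration in stationary dynamic programming," *Math. Oper. Res.*, vol. 4, no. 1, 1979.

[8] M. S. Santos and J. Rust, "Convergence properties of policy iteration," *SIAM J. Control Optim.*, vol. 42, no. 6, 2004.

[9] D. A. Gomes, X. Guo, Y. Kim, H. V. Tran, and Y. P. Zhang, "Newton's method and policy iterations for viscous Hamilton–Jacobi equations," arXiv:2611.15678, 2026.

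[10] H. S. Chang, R. Givan, and E. K. P. Chong, "Parallel rollout for online solution of partially observable Markov decision processes," *Discrete Event Dyn. Syst.*, vol. 14, 2004.

[11] A. Barreto *et al.*, "Successor features for transfer in reinforcement learning," in *Adv. Neural Inf. Process. Syst.*, 2017.

[12] P. Gilmore and C. T. Kelley, "An implicit filtering algorithm for optimization of functions with many local minima," *SIAM J. Optim.*, vol. 5, no. 2, 1995.

[13] B. T. Polyak and A. B. Tsybakov, "Optimal order of accuracy of search algorithms in stochastic optimization," *Probl. Inf. Transm.*, vol. 26, no. 2, 1990.

[14] T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, and A. Gasnikov, "Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions," arXiv:2610.05517, 2026.

[15] O. V. Lepski, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, vol. 35, no. 3, 1990.
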